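# A Short Proof of the Recursive Description of Gray Code Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Angulo recently described the convex hull of any interval of the binary reflected Gray code by a recursively generated system of linear inequalities. We give a short, self-contained proof that the same system is exact for every dimension and every interval. Above a point of the projected interval, the range of the last coordinate is determined by the least weight that a convex combination must place on at most two endpoints. This weight is the value of a linear program in at most two variables, and solving that program produces the lifted inequalities of the recursion. No analysis of facets or affine hulls is needed. We also include a brief proof of Angulo's polynomial-time separation result.

Keywords: integer programming, convex hull, binary reflected Gray code, least element

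MSC: 90C10, 90C05

## 1 Introduction

The binary vectors that lie between two bounds in the lexicographic order have a well-understood convex hull. Cover inequalities handle a single bound [7], and two bounds are handled by intersecting the two one-sided hulls [8, 5, 3]. For the binary reflected Gray code, which is surveyed in [9], this intersection property fails already in the plane [1, Example 2.3]. A description must therefore account for the interaction between the two ends of the interval.

Let $t\in\{0,\dots,2^n-1\}$ have binary digits $t_1,\dots,t_n$, most significant first. Its Gray vector is
$$g_n(t):=(t_1,\ t_1\oplus t_2,\ \dots,\ t_{n-1}\oplus t_n),$$
where $\oplus$ is addition modulo 2. Adding one to $t$ complements a final block of digits, so consecutive Gray vectors differ only in the coordinate where that block starts. For integers $0\le a\le b\le 2^n-1$, write $[a,b]:=\{a,\dots,b\}$ and
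$$P_n[a,b]:=\operatorname{conv}\{g_n(t):t\in[a,b]\}.$$

Angulo [1] constructed a system $\mathcal H_n[a,b]$ by lifting inequalities one coordinate at a time. His main theorem [1, Theorem 3.10] states that this system describes $P_n[a,b]$. His proof, the only one we know of, first determines the affine hull. It then classifies the facets, normalizes them by dimension counts, and replaces them by generated inequalities through Farkas' lemma [1, Lemmas 3.3–3.8].

The contribution of this paper is a simpler proof of that theorem, which works with points instead of facets. We fix all coordinates but the last and compute the range of the last one. The computation has at most two unknowns, namely the weights on the two endpoints of the projected interval. When both endpoints matter, either a single inequality determines the least sum of the two weights, or the two weights can be minimized simultaneously. These alternatives give the two kinds of bilateral lift in the recursion. The resulting formula, Proposition 3.2, yields validity and completeness together, whether or not the polytope is full-dimensional.

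From [1] we take the recursive system, the view of an interval as a prism with at most two vertices removed, the unit-excess property in Lemma 3.1, and the separation algorithm. Two other ingredients are classical. One is the homogenization used in disjunctive programming [2]. The other is that inequalities with at most one positive coefficient are preserved by componentwise minima, a fact from the least-element theory of Cottle and Veinott [4]. Proving completeness by lifting a feasible point to a space of additional variables is a general strategy discussed by Kaibel and Loos [6]. Everything we use from these sources is proved below.

Section 2 expresses the last coordinate in terms of endpoint weights. Section 3 states the recursion and proves its exactness. Section 4 treats separation, and Section 5 contains closing remarks.

## 2 Polyhedral properties

A *row* is an affine function $C(x)=c^\top x-\rho$, read as the inequality $C(x)\le 0$. A finite family of rows *describes* the set of points that satisfy all of them.

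### 2.1 Projection

Let $s\ge2$, and let $[a,b]\subseteq[0,2^s-1]$ satisfy $b\ge a+2$. Write points of $\mathbb R^s$ as $(y,z)$ with $z\in\mathbb R$, and put
$$l:=\lfloor a/2\rfloor,\qquad u:=\lfloor b/2\rfloor,\qquad \tau_l:=(l+1)\bmod 2,\qquad \tau_u:=u\bmod 2,\qquad v_q:=g_{s-1}(q).$$
Note that $l<u$. By the definition of the code,
$$g_s(2q+\varepsilon)=\bigl(v_q,\ (q+\varepsilon)\bmod 2\bigr)\qquad\text{for }\varepsilon\in\{0,1\}.$$
Hence the indices in $[2l,2u+1]$ give the points $(v_q,0)$ and $(v_q,1)$ for $q\in[l,u]$. If $a$ is odd, then $[a,b]$ omits $2l$, and only $(v_l,\tau_l)$ remains above $v_l$. If $b$ is even, then $[a,b]$ omits $2u+1$, and only $(v_u,\tau_u)$ remains above $v_u$.

For $\tau\in\{0,1\}$, let $T_\tau\subseteq\{l,u\}$ be the set of indices above which the last coordinate is forced to equal $\tau$:
$$l\in T_\tau\iff a\text{ is odd and }\tau_l=\tau,\qquad\quad u\in T_\tau\iff b\text{ is even and }\tau_u=\tau.$$
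We always have $T_\tau\ne[l,u]$, since otherwise $[a,b]$ would have only two elements.

A *representation* of $y\in P_{s-1}[l,u]$ is a nonnegative vector $(\lambda_q)_{q\in[l,u]}$ with $\sum_q\lambda_q=1$ and $\sum_q\lambda_qv_q=y$. For $T\subseteq\{l,u\}$, define the *minimum weight*
$$\mu_T(y):=\min\Bigl\{\sum_{q\in T}\lambda_q:\ \lambda\text{ is a representation of }y\Bigr\}.$$
The minimum is attained by compactness.

**Lemma 2.1** (Range of the last coordinate). *We have*
$$P_s[a,b]=\{(y,z):\ y\in P_{s-1}[l,u],\ \ \mu_{T_1}(y)\le z\le 1-\mu_{T_0}(y)\}.$$

*Proof.* Group the terms of a convex combination by their projections $v_q$. This shows that $(y,z)\in P_s[a,b]$ if and only if $z=\sum_q\lambda_qz_q$ for some representation $\lambda$ of $y$ and some numbers $0\le z_q\le1$ that equal $0$ on $T_0$ and $1$ on $T_1$. For fixed $\lambda$, the least such $z$ is $\sum_{q\in T_1}\lambda_q$ and the greatest is $1-\sum_{q\in T_0}\lambda_q$. Optimizing over $\lambda$ gives the lowest and the highest point above $y$, and convexity gives the points between them. $\square$

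### 2.2 Prescribed weights

To compute minimum weights, we use the standard homogenization of a linear system [2].

**Lemma 2.2** (Prescribed weights). *Let $\mathcal H$ describe a nonempty polytope $Q\subseteq\mathbb R^d$, and let $y,p_1,\dots,p_k\in\mathbb R^d$. Let $\alpha_1,\dots,\alpha_k,\gamma\ge0$ have sum one. Then $y\in\sum_i\alpha_ip_i+\gamma Q$ if and only if*
$$\sum_i\alpha_i\,C(p_i)\ge C(y)\qquad\text{for all }C\in\mathcal H.$$

*Proof.* Put $w:=y-\sum_i\alpha_ip_i$. For $C(x)=c^\top x-\rho$, the displayed inequality reads $c^\top w\le\gamma\rho$. If $\gamma>0$, these inequalities say that $w/\gamma\in Q$. If $\gamma=0$, they say that $w$ is a recession direction of $Q$, which means $w=0$. $\square$

## 3 A complete description

### 3.1 The recursive system

We recall the families $\mathcal H_s[a,b]$ of [1, Section 3.2].

If $b\le a+1$, which includes every interval with $s=1$, then $\mathcal H_s[a,b]$ consists of the rows
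$$\min\{g_s(a)_i,g_s(b)_i\}-x_i,\qquad x_i-\max\{g_s(a)_i,g_s(b)_i\}\qquad(i=1,\dots,s).\tag{1}$$

If $b\ge a+2$, use the notation of Section 2.1 and define
$$\begin{aligned}
\mathcal L&:=\{C\in\mathcal H_{s-1}[l+1,u]:\ C(v_l)=1\},\\
\mathcal R&:=\{C\in\mathcal H_{s-1}[l,u-1]:\ C(v_u)=1\},\\
\mathcal B&:=\{C\in\mathcal H_{s-1}[l+1,u-1]:\ C(v_l)=C(v_u)=1\},\\
\mathcal S&:=\{C^L+C^R:\ C^L\in\mathcal L,\ C^R\in\mathcal R,\ C^L(v_u)=C^R(v_l)=0\},
\end{aligned}$$
with $\mathcal B:=\emptyset$ if $u=l+1$. The condition in $\mathcal S$ says that the sum has value one at both $v_l$ and $v_u$, which is how it is phrased in [1]. Put $\theta_0(z):=z-1$ and $\theta_1(z):=-z$. The rows of $\mathcal H_s[a,b]$ are:

1. $C(y)$ for $C\in\mathcal H_{s-1}[l,u]$;
2. $\theta_0(z)$ and $\theta_1(z)$;
3. $C(y)+\theta_{\tau_l}(z)$ for $C\in\mathcal L$, if $a$ is odd;
4. $C(y)+\theta_{\tau_u}(z)$ for $C\in\mathcal R$, if $b$ is even;
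5. $C(y)+\theta_{\tau_l}(z)$ for $C\in\mathcal B\cup\mathcal S$, if $a$ is odd, $b$ is even, and $\tau_l=\tau_u$.

Items 3 and 4 are the *unilateral lifts*, and item 5 gives the *bilateral lifts*. To treat these uniformly, let $0$ denote the zero row and set
$$\mathcal F_\emptyset:=\{0\},\quad\mathcal F_{\{l\}}:=\{0\}\cup\mathcal L,\quad\mathcal F_{\{u\}}:=\{0\}\cup\mathcal R,\quad\mathcal F_{\{l,u\}}:=\{0\}\cup\mathcal L\cup\mathcal R\cup\mathcal B\cup\mathcal S.$$
By the definition of $T_\tau$, items 2–5 list exactly the rows $C(y)+\theta_\tau(z)$ with $\tau\in\{0,1\}$ and $C\in\mathcal F_{T_\tau}$. Together they state that
$$\max_{C\in\mathcal F_{T_1}}C(y)\ \le\ z\ \le\ 1-\max_{C\in\mathcal F_{T_0}}C(y).\tag{2}$$
In view of Lemma 2.1, our task is to identify these maxima with minimum weights.

### 3.2 Endpoint excess

We need one property of the generated rows, a form of [1, Proposition 3.2]. The *boundary* of an interval is $\partial[a,b]:=\{a-1,a,b,b+1\}$, where indices outside the range of the code are omitted.

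**Lemma 3.1** (Unit excess). *For $t\in\partial[a,b]$, the value of any row of $\mathcal H_s[a,b]$ at $g_s(t)$ is an integer not exceeding one. In particular, if it is positive, it equals one.*

*Proof.* We use induction on $s$. The claim is clear for the rows (1) and for item 2. Any other row is built from some $C$, and its value at $g_s(t)$ is $C(v_q)$ or $C(v_q)-1$, where $q=\lfloor t/2\rfloor$. Here $q\in\{l-1,l,u,u+1\}$. Moreover, $q=l-1$ requires $a$ to be even, and $q=u+1$ requires $b$ to be odd. Thus, in items 1, 3, 4 and 5 respectively,
$$q\in\partial[l,u],\qquad q\in\partial[l+1,u],\qquad q\in\partial[l,u-1],\qquad q\in\{l,u\}.\tag{3}$$
In the first three cases the induction hypothesis applies to $C(v_q)$. In the last case $C(v_q)=1$ by definition. $\square$

### 3.3 Minimum endpoint weights

**Proposition 3.2** (Minimum-weight formula). *Suppose that $\mathcal H_{s-1}[p,q]$ describes $P_{s-1}[p,q]$ whenever $l\le p\le q\le u$. Let $T\subseteq\{l,u\}$ with $T\ne[l,u]$. Then*
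$$\mu_T(y)=\max_{C\in\mathcal F_T}C(y)\qquad\text{for every }y\in P_{s-1}[l,u].$$

*Proof.* Each $C\in\mathcal F_T$ satisfies $C(v_q)\le1$ for $q\in T$ and $C(v_q)\le0$ for $q\in[l,u]\setminus T$. Averaging with the weights of an optimal representation gives $C(y)\le\mu_T(y)$. It remains to find $C\in\mathcal F_T$ with $C(y)\ge\mu_T(y)$. For $T=\emptyset$, take the zero row.

*One endpoint.* Let $T=\{l\}$; the case $T=\{u\}$ is symmetric. By Lemma 2.2, the values of $\lambda_l$ over all representations of $y$ are the solutions $\alpha$ of
$$0\le\alpha\le1,\qquad \alpha\,C(v_l)\ge C(y)\quad\text{for all }C\in\mathcal H_{s-1}[l+1,u].$$
This system is feasible, so its least solution $\mu_T(y)$ is its largest lower bound. A row $C$ bounds $\alpha$ from below only if $C(v_l)>0$. In that case $C(v_l)=1$ by Lemma 3.1, so $C\in\mathcal L$ and the bound is $\alpha\ge C(y)$. Hence $\mu_T(y)$ equals either $0$ or $C(y)$ for some $C\in\mathcal L$.

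*Two endpoints.* Let $T=\{l,u\}$, so that $[l+1,u-1]$ is nonempty. Let $\Pi$ be the nonempty set of pairs $(\lambda_l,\lambda_u)$ arising from representations of $y$. By Lemma 2.2, it is the set of solutions $(\alpha,\beta)$ of
$$\begin{gathered}
\alpha\ge0,\qquad\beta\ge0,\qquad-\alpha-\beta\ge-1,\\
\alpha\,C(v_l)+\beta\,C(v_u)\ge C(y)\quad\text{for all }C\in\mathcal H_{s-1}[l+1,u-1].
\end{gathered}$$
By Lemma 3.1, the inequalities with two positive coefficients are exactly
$$\alpha+\beta\ge C(y),\qquad C\in\mathcal B.\tag{4}$$
If one of them is tight at some point of $\Pi$, then its row satisfies $C(y)\ge\mu_T(y)$, and we are done.

Otherwise, deleting all the inequalities (4) leaves $\Pi$ unchanged. Indeed, a segment from a point of $\Pi$ to a new solution would leave $\Pi$ at a point where a deleted inequality is tight. Each remaining inequality has at most one positive coefficient. If two points satisfy such an inequality, so does their componentwise minimum: when, say, the coefficient of $\beta$ is nonpositive, start from the point with the smaller $\alpha$ and decrease $\beta$. Thus $\Pi$ is closed under componentwise minima. Applying this to a point with least $\alpha$ and a point with least $\beta$, we obtain a single representation $\lambda$ with
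$$\lambda_l=\mu_{\{l\}}(y),\qquad\lambda_u=\mu_{\{u\}}(y).$$

The one-endpoint case now gives $C^L\in\mathcal F_{\{l\}}$ and $C^R\in\mathcal F_{\{u\}}$ with $C^L(y)=\lambda_l$ and $C^R(y)=\lambda_u$. In particular, $C^L(y)+C^R(y)\ge\mu_T(y)$. If $\lambda_u=0$, take $C^L$, and if $\lambda_l=0$, take $C^R$. If both weights are positive, then $C^L\in\mathcal L$, $C^R\in\mathcal R$, and
$$0=C^L(y)-\lambda_l=\sum_{q=l+1}^{u}\lambda_q\,C^L(v_q).$$
All terms of the sum are nonpositive and $\lambda_u>0$, so $C^L(v_u)=0$. Symmetrically, $C^R(v_l)=0$. Therefore $C^L+C^R$ belongs to $\mathcal S$ and is the required row. $\square$

### 3.4 Exactness

**Theorem 3.3** (Exact description; Angulo [1, Theorem 3.10]). *For all $s\ge1$ and all integers $0\le a\le b\le2^s-1$,*
$$P_s[a,b]=\{x\in\mathbb R^s:\ C(x)\le0\text{ for all }C\in\mathcal H_s[a,b]\}.$$

*Proof.* We use induction on $s$. If $b\le a+1$, then $P_s[a,b]$ is a vertex or an edge of the cube, and (1) describes it. This covers $s=1$.

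Let $b\ge a+2$. By the induction hypothesis, the rows in item 1 hold if and only if $y\in P_{s-1}[l,u]$. For such $y$, Proposition 3.2 turns the remaining rows (2) into $\mu_{T_1}(y)\le z\le1-\mu_{T_0}(y)$. By Lemma 2.1, these conditions characterize $P_s[a,b]$. $\square$

**Example 3.4** (The two bilateral alternatives). For $P_3[1,6]$, the projection is the unit square, with $v_l=(0,0)$, $v_u=(1,0)$ and $T_1=\{l,u\}$. Every representation has $\lambda_l+\lambda_u=1-y_2$. This row belongs to $\mathcal B$ and lifts to $1-x_2-x_3\le0$.

For $P_4[3,8]$, the projection is the simplex with vertices $(0,0,1)$, $(0,1,1)$, $(0,1,0)$, $(1,1,0)$, and $T_0=\{l,u\}$. Now $\mathcal B=\emptyset$, and the endpoint weights are $\lambda_l=1-y_2$ and $\lambda_u=y_1$. Their sum belongs to $\mathcal S$ and lifts to $x_1-x_2+x_4\le0$.

## 4 Separation for the recursive description

For completeness, we derive the algorithmic companion of Theorem 3.3. The dynamic program is that of [1, Section 4]. We note that it visits at most $9n$ intervals, where the bound given in [1] is $O(n^3)$.

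**Theorem 4.1** (Separation; Angulo [1, Theorem 4.1]). *Given integers $0\le a\le b\le2^n-1$ and $\bar x\in\mathbb Q^n$, one can in polynomial time either find $C\in\mathcal H_n[a,b]$ with $C(\bar x)>0$ or conclude that $\bar x\in P_n[a,b]$.*

*Proof.* By Theorem 3.3, it suffices to find a row of largest value at $\bar x$. The *signature* of a row of $\mathcal H_s[p,q]$ is the list of its signs (positive, zero or negative) at the points $g_s(t)$, $t\in\partial[p,q]$. For each family and each signature occurring in it, we keep one row of largest value at $(\bar x_1,\dots,\bar x_s)$.

Such rows can be found by applying items 1–5 only to the rows kept in dimension $s-1$. Indeed, by Lemma 3.1, signatures determine membership in $\mathcal L$, $\mathcal R$ and $\mathcal B$, as well as the condition on each summand in $\mathcal S$. They also determine the signature of the new row. In items 1, 3 and 4 this follows from (3), because the sign of an integer $m\le1$ determines the sign of $m-1$. In item 5 the new signature does not depend on $C$. So replacing each parent of a row by the kept row with the same signature gives a generated row with unchanged signature and no smaller value.

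From $[p,q]$, the recursion passes to intervals with left end $\lfloor p/2\rfloor$ or $\lfloor p/2\rfloor+1$, and right end $\lfloor q/2\rfloor$ or $\lfloor q/2\rfloor-1$. By induction on $k$, every interval $[p,q]$ reached in dimension $n-k$ satisfies
$$0\le p-\lfloor a/2^k\rfloor\le2,\qquad0\le\lfloor b/2^k\rfloor-q\le2.$$
Thus there are at most nine intervals per dimension. Each has at most $3^4$ kept rows, selected from the $2s$ rows (1) or from a bounded number of candidates. One step increases a bound $M$ on the absolute values of the integer coefficients to at most $2M+1$, so all coefficients have $O(n)$ bits. $\square$

## 5 Closing remarks

The proof gives the lifted inequalities a direct meaning. Each is a lower bound on the weight that a point must place on endpoints whose last coordinate is forced. The sums in $\mathcal S$ cover the case in which the two endpoint weights can be minimized at the same time.

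The facet criteria and the closed forms for prefix and suffix intervals in [1] are separate results that we have not revisited. The derivation of the closed forms given there can use Theorem 3.3 without change.

Finally, Proposition 3.2 relies on there being at most two distinguished points. With three, an inequality with exactly two positive coefficients need neither bound the total weight tightly nor be preserved by componentwise minima. It would be interesting to know which rows replace the sums when more vertices are removed from a prism.
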